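# Constant Variance in Cholesky Covariance Models with Irregular Visit Times

Claude

*Autonomous unpublished manuscript*

**Summary.** In Cholesky models for longitudinal data, stationarity is expressed by making the generalized autoregressive coefficients a function $g$ of the time lag. We ask when the variance of a measurement is then free of the times at which the subject happened to be seen. Let $g$ be continuous and not identically zero, and let the innovations be Gaussian with constant variance. Let the gaps between visits be stationary and independent of the innovations, with finite mean and a positive conditional density on $(0,\infty)$. We prove that the variance given the visit times tends to a constant if and only if $-g$ is the Fourier transform of a *singular* positive measure of mass less than two. If moving average terms are added and do not cancel the autoregression, the same condition is required and the two lag functions must also be proportional. A version holds on a grid with missed visits when $g(1)\ne0$. When a baseline process is allowed, exactly constant variance on all finite schedules is characterized by the same conditions without singularity.

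**Keywords:** Covariance modelling; Irregular visits; Kaczmarz algorithm; Modified Cholesky decomposition; Singular measure; Stationarity.

## 1 Introduction

The modified Cholesky decomposition (Pourahmadi, 1999) represents a covariance matrix by regressing each measurement on its predecessors. Pan, Ye and Li (2009) took the coefficients to be a smooth function $g(t,s)$ of the two visit times, shared by subjects with different schedules. They associated stationary data with the case $g(t,s)=g(t-s)$, and used this case in their theory, for the unbalanced CD4+ data and in simulations with random times. Later models regress on earlier innovations (Zhang and Leng, 2012), or on both measurements and innovations (Lee, Baek and Daniels, 2017).

Huang *et al.* (2012) pointed out that unbalanced data usually admit no Cholesky factorization that is coherent across subjects. This leaves open whether the lag models are stationary in any weaker sense. A minimal requirement is that two subjects with long records have the same variance, whatever their visit times. Every extra visit adds a term to all later regressions, so one might expect this to fail outside trivial cases. To our knowledge the question has not been studied.

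In this paper we determine all continuous lag functions that meet the requirement. We assume a constant innovation variance, and stationary gaps with finite mean and a positive conditional density. The solutions form an infinite-dimensional family, indexed by a singular measure and two numbers. The family is the same for all such visit processes, and so is the limiting variance of each member.

The closest mathematical results come from other subjects. When $-g$ is positive definite, the autoregression is a relaxed Kaczmarz iteration. For equally spaced times and $g(0)=-1$, the role of singular measures was discovered by Kwapień and Mycielski (2001), and it appears as a criterion for quantum recurrence in Grünbaum *et al.* (2013). Jeong *et al.* (2025) allow relaxation parameters in $(0,2)$, again with equal spacing. Kessler, Barkai and Ziegler (2021) treat independent random gaps for measures with finite support. In all these works positive definiteness is part of the setting. Our main step is to deduce it from constancy of the variance. We also prove the singularity criterion on irregular deterministic schedules, where the generating functions used for equal spacing are unavailable.

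Section 2 sets out the models. Section 3 introduces the family of solutions and computes its covariance matrices. The classification is stated in Section 4, followed by examples in Section 5 and a discussion in Section 6. The proofs are collected in the Appendices.

## 2 Lag models for covariance structures

Consider one subject with visit times $t_1<t_2<\cdots$, called a *schedule*, and gaps $\tau_j=t_{j+1}-t_j$. We subtract the mean and scale the constant innovation variance to one. The model is

$$y_j=\sum_{k<j}g(t_j-t_k)y_k+\sum_{k<j}\ell(t_j-t_k)\varepsilon_k+\varepsilon_j, \tag{2.1}$$

where the $\varepsilon_j$ are independent $\mathcal N(0,1)$ variables, independent of the schedule. The real functions $g$ and $\ell$ are continuous on $[0,\infty)$. The model of Pan, Ye and Li has $\ell=0$, and the moving average model has $g=0$.

Put $h=g+\ell$. If $h\equiv0$, the two sums cancel and $y_j=\varepsilon_j$. **We assume throughout that $h\not\equiv0$.**

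For $m$ visits, let $G$ and $H$ be the strictly lower triangular matrices with entries $g(t_j-t_k)$ and $h(t_j-t_k)$. Write

$$T=I-G,\qquad W=T^{-1},\qquad \Psi=WH=(\psi_{jk}).$$

Then $y=(I+\Psi)\varepsilon$. Given the schedule, the covariance matrix is $\Sigma=(I+\Psi)(I+\Psi)'$, with diagonal entries

$$v_j=1+\sum_{k<j}\psi_{jk}^2. \tag{2.2}$$

Since the matrices are triangular, $\psi_{jk}$ depends only on the gaps between $t_k$ and $t_j$. It is continuous in these gaps and remains defined when some of them are zero.

## 3 Proportional lag functions

### 3.1 The covariance matrix

Let $F$ be a symmetric probability measure on $\mathbb R$, and let $\rho(u)=\int e^{i\omega u}\,dF(\omega)$. Consider

$$g=-\kappa\rho,\qquad h=\beta\rho,\qquad 0<\kappa<2,\quad\beta\neq0, \tag{3.1}$$

so that $\ell=(\beta+\kappa)\rho$. Define

$$\gamma=\frac{\beta^2}{\kappa(2-\kappa)},\qquad \chi=\beta+(1-\kappa)\gamma .$$

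Let $R$ be the matrix with entries $\rho(t_j-t_k)$. Put $M=WRW'$ and $d_j=M_{jj}$.

**PROPOSITION 3.1.** *Under (3.1), every schedule satisfies*

$$\Sigma=(1+\gamma)I-\frac{\chi}{\kappa}(W+W'-2I)-\gamma M. \tag{3.2}$$

*In particular, $v_j=1+\gamma-\gamma d_j$ with $0\le d_j\le1$. In operator norm,*

$$\|W\|\le\frac2{2-\kappa},\qquad \|M\|\le\frac1{\kappa(2-\kappa)}. \tag{3.3}$$

*Proof:* Given in Appendix A.

Inverting the triangular part of a Gram matrix in this way is standard for the Kaczmarz algorithm (Haller and Szwarc, 2005).

### 3.2 The variance deficit

By (3.2), the schedule affects the variance only through the deficit $d_j$. Its size depends on whether $F$ is *singular*, that is, carried by a set of Lebesgue measure zero.

**PROPOSITION 3.2.** *Assume (3.1).*

*(a) Let $E$ be a union of $N$ disjoint bounded intervals of total length $|E|$. For every schedule and every $\eta>0$,*

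$$\sum_{j=1}^m d_j\le\frac{N+|E|(t_m-t_1)/\eta}{\kappa(2-\kappa)}+\frac{4m\{F(E^c)+\eta^2\}}{(2-\kappa)^2}. \tag{3.4}$$

*If $F$ is singular, then $m^{-1}\sum_{j\le m}d_j\to0$ on every schedule with $t_m=O(m)$.*

*(b) If $F$ is not singular, then for all $\delta,p>0$ there is $c_0>0$ with the following property. Every schedule of $m$ visits having at least $pm$ gaps of length $\delta$ or more satisfies $\sum_{j\le m}d_j\ge c_0m$.*

*Proof:* Given in Appendix A.

## 4 Asymptotic properties

We now return to arbitrary continuous $g$ and $\ell$, and let the schedule be random. The conditions on the visits are as follows.

(i) *The gaps belong to a stationary sequence $(\tau_j)_{j\in\mathbb Z}$ of positive variables with finite mean.*

(ii) *Almost surely, the conditional law of $\tau_0$ given $\tau_{-1},\tau_{-2},\ldots$ has an absolutely continuous part whose density is positive almost everywhere on $(0,\infty)$.*

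These conditions cover Poisson visits and renewal visits with gamma, Weibull or lognormal gaps. They also cover independent gaps that equal a planned value with probability $0.99$ and are exponential otherwise. Ergodicity is not required.

**Theorem 1.** Under (i) and (ii), the following statements are equivalent.

(a) The variance $v_m$ converges in probability to a finite constant.

(b) The marginal distribution of $y_m$ converges to a normal distribution.

(c) The lag functions have the form (3.1) with $F$ singular.

(d) There is a finite $v$ such that $m^{-1}\sum_{j\le m}|v_j-v|\to0$ on every deterministic schedule with $t_m=O(m)$.

When these statements hold, the limiting variance is $1+\gamma$. For $\ell=0$, statement (c) says that $-g$ is the Fourier transform of a singular positive measure of mass less than two, and the limit is $2/\{2+g(0)\}$.

*Proof:* Given in Appendix B.

Thus (a) fails for every pure moving average model, for every $g$ with $g(0)\ge0$, and for every nonconstant polynomial $g$. It also fails for every square integrable $g$, because $F$ would then have a density by Plancherel's theorem.

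Asking in addition that covariances depend only on the lag leaves only white noise in the limit.

**Corollary.** Assume (i), (ii) and (a). Then, in probability,

$$\Sigma_{m+1,m}-\chi\rho(\tau_m)\to0. \tag{4.1}$$

Suppose also that, for some measurable function $C$, $\Sigma_{m+i,m}-C(t_{m+i}-t_m)\to0$ in probability for $i=1,2$. Then $\chi=0$, and $\Sigma_{m+i,m}\to0$ in probability for each $i\ge1$. This cannot happen when $\ell=0$.

*Proof:* Given in Appendix C.

For a regular grid with missed visits, (ii) is replaced by the following condition.

(ii′) *The gaps are integers and, almost surely, every positive integer has positive conditional probability given the earlier gaps.*

**Theorem 2.** Assume (i), (ii′) and $g(1)\ne0$. Then each of (a) and (b) holds if and only if (3.1) holds at the lags $1,2,\ldots$ with a singular $F$ on $[-\pi,\pi]$.

*Proof:* Given in Appendix C.

The next result concerns records of any length.

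**Theorem 3.** Let $z$ be a centred Gaussian process on $(0,\infty)$ with continuous covariance, independent of the innovations. Add $z(t_j)$ to the right side of (2.1). Then $\operatorname{Var}(y_j)$ has the same value for all $j$ and all schedules in $(0,\infty)$ if and only if (3.1) holds and $\operatorname{cov}\{z(s),z(t)\}=\gamma\rho(t-s)$. Here $F$ need not be singular.

*Proof:* Given in Appendix C.

Theorems 1 and 3 separate the two parts of (c). The form (3.1) allows a constant variance to be maintained. Singularity of $F$ allows it to be reached without a baseline process.

Finally, a positive coefficient at short lags has a stronger effect than a variable variance.

**Theorem 4.** Let the gaps be independent and identically distributed, with $P(\tau_1\le\delta)>0$ for every $\delta>0$. Suppose that $g$ and $h$ grow at most polynomially, that $|1+g(0)|>1$, and that $h(0)\ne0$. Then $E|y_m|^p$ grows at least geometrically in $m$ for all sufficiently large $p$.

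*Proof:* Given in Appendix C.

## 5 Examples

### 5.1 A cosine lag function

The simulations of Pan, Ye and Li use five visits in $[-2,2]$ and

$$g(u)=0.9\sin\{\pi(4-u)/8\}=0.9\cos(\pi u/8).$$

Take $\ell=0$, with unit innovation variance in place of their time-varying one. Four visits near $-2$ followed by one near $2$ give $v_5\approx1$. Five visits near $2$ give

$$v_5\approx1+0.81(1+1.9^2+1.9^4+1.9^6)\approx53.4 .$$

If this cosine is used at all lags with Poisson visits, Theorem 4 applies.

Reversing the sign of $g$ gives (3.1) with $\kappa=0.9$ and $F$ carried by $\pm\pi/8$. Then $M$ has rank at most two. By Proposition 3.1, every schedule satisfies

$$v_j\le\frac{20}{11},\qquad\sum_{j\ge1}\Big(\frac{20}{11}-v_j\Big)\le\frac{2}{1.21}.$$

### 5.2 Decaying lag functions

Let $g(u)=-e^{-u}$ and $\ell=0$. This has the form (3.1), but $F$ has a density. Here $y_{j+1}=\varepsilon_{j+1}-e^{-\tau_j}\varepsilon_j$, so $v_{j+1}=1+e^{-2\tau_j}$ always depends on the last gap.

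Now let

$$\rho(u)=\prod_{n\ge1}\cos\{(2/5)^nu\}.$$

Its measure is carried by a Cantor set of length zero. The function is smooth, and it tends to zero at infinity because $5/2$ is not a Pisot number (Salem, 1963). Constant limiting variance is therefore compatible with coefficients that decay with the lag.

### 5.3 Positive serial correlation

When (c) holds and $\ell=0$, (4.1) shows that consecutive measurements have asymptotic correlation $g(\tau_m)/2$. This is negative for short gaps. Moving average terms remove the restriction. For $0<|\phi|<1$ and singular $F$, take

$$g=-(1-\phi)\rho,\qquad \ell=\rho .$$

The limiting variance is $1/(1-\phi^2)$, and the asymptotic correlation of consecutive measurements is $\phi\rho(\tau_m)$.

## 6 Discussion

With complete equally spaced data, every stable autoregression has a limiting variance. Under (i) and (ii), only the models (3.1) with singular $F$ have a constant one. A fitted function of the lag should therefore not be read, by itself, as describing a stationary process when visits are irregular.

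Some condition like (ii) is needed. Suppose that all gaps lie in $[1,3/2]$, that $\ell=0$, and that $g$ equals $1/2$ on this interval and vanishes on $[2,\infty)$. Then (2.1) is a stable first-order autoregression in the visit number. We have not classified the solutions for designs with bounded gaps, or for grids with $g(1)=0$. Estimation within the family (3.1) is also left open.

## Appendix A. *Proof of Propositions 3.1 and 3.2*

*Proof of Proposition 3.1:* Put $a=2-\kappa$. By (3.1), $T+T'=aI+\kappa R$. Since $R$ is nonnegative definite, $x'Tx\ge a\|x\|^2/2$ for all real $x$, and hence $\|W\|\le2/a$. Multiplying the identity by $W$ on the left and $W'$ on the right gives

$$W+W'=aWW'+\kappa M. \tag{A.1}$$

Consequently

$$0\preceq a\kappa M=I-(I-aW)(I-aW)'\preceq I,$$

which completes (3.3).

Let $U=W+W'-2I$. From (A.1),

$$(W-I)(W-I)'=WW'-U-I=\{(\kappa-1)U+\kappa(I-M)\}/a .$$

Also $H=-(\beta/\kappa)G$ and $WG=W-I$, so $\Psi=-(\beta/\kappa)(W-I)$. Therefore

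$$\Sigma=I-\frac\beta\kappa U+\frac\gamma\kappa\{(\kappa-1)U+\kappa(I-M)\},$$

which is (3.2). The diagonal of $U$ is zero, giving the formula for $v_j$. Finally, $d_j\ge0$ because $M\succeq0$, and $d_j\le1$ because $v_j\ge1$. ∎

*Proof of Proposition 3.2(a):* Put $D=t_m-t_1$ and $e_j(\omega)=\exp\{i\omega(t_j-t_1)\}$. Define $\Phi:L^2(F)\to\mathbb C^m$ by $(\Phi x)_j=\langle x,e_j\rangle$. Then $\Phi\Phi^*=R$, so

$$\sum_{j\le m}d_j=\|W\Phi\|_{\rm HS}^2,\qquad \|W\Phi\|^2=\|M\|,$$

where HS denotes the Hilbert–Schmidt norm.

Divide $E$ into $n\le N+|E|D/\eta$ intervals of length at most $\eta/D$. Let $\Pi$ be the orthogonal projection in $L^2(F)$ onto the span of their indicators. On each interval, $e_j$ is within $\eta$ of a constant. Hence $\|(I-\Pi)e_j\|^2\le F(E^c)+\eta^2$, and

$$\begin{aligned}
\|W\Phi\|_{\rm HS}^2&=\|W\Phi\Pi\|_{\rm HS}^2+\|W\Phi(I-\Pi)\|_{\rm HS}^2\\
&\le n\|M\|+\|W\|^2\,m\{F(E^c)+\eta^2\}.
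\end{aligned}$$

Together with (3.3), this proves (3.4).

A singular $F$ is carried by an open set of length at most $\eta^2$. Finitely many components of that set form an $E$ with $F(E^c)\le\eta$. Divide (3.4) by $m$, let $m\to\infty$, and then let $\eta\to0$. ∎

*Proof of Proposition 3.2(b):* There are $\epsilon,L>0$ and a set $E\subset[-L,L]$ of positive length such that $dF\ge\epsilon1_E\,d\omega$. Let $J$ consist of the indices $j$ with $t_j-t_{j-1}\ge\delta$, and put $n=|J|\ge pm$. The times indexed by $J$ are at least $\delta$ apart. For such times, the inequality of Montgomery and Vaughan (1974) states that

$$\int_{-L}^L\Big|\sum_{j\in J}x_je^{i\omega t_j}\Big|^2d\omega\le\Lambda\sum_{j\in J}|x_j|^2,\qquad\Lambda=2L+2\pi/\delta .$$

Let $A$ be the matrix with entries $\epsilon\int_Ee^{i\omega(t_j-t_k)}d\omega$ for $j,k\in J$. Writing $R_J$ for the corresponding submatrix of $R$, we have

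$$0\preceq A\preceq R_J,\qquad\operatorname{tr}A=\epsilon|E|n,\qquad\|A\|\le\epsilon\Lambda .$$

Let $r$ be the number of eigenvalues of $A$ that are at least $\lambda=\epsilon|E|/2$. Then $\epsilon|E|n\le r\epsilon\Lambda+n\lambda$. Thus $r\ge p'm$, where $p'=p|E|/(2\Lambda)$.

By the min–max principle, $R$ also has at least $r$ eigenvalues that are at least $\lambda$. Hence $R\succeq\lambda\Pi$ for an orthogonal projection $\Pi$ of rank $r$. It follows that $\operatorname{tr}M$ is at least $\lambda$ times the sum of the $r$ smallest eigenvalues of $W'W$.

Now $\det(W'W)=1$, and every eigenvalue of $W'W$ is at most $Q=4/(2-\kappa)^2>1$. The product of the $r$ smallest is therefore at least $Q^{-m}$. The arithmetic–geometric mean inequality gives

$$\operatorname{tr}M\ge\lambda rQ^{-m/r}\ge\lambda p'Q^{-1/p'}m. \qquad ∎$$

## Appendix B. *Proof of Theorem 1*

Extend the schedule to all integer indices and put $t_0=0$. Call $\xi=(\tau_{-1},\tau_{-2},\ldots)$ the *history*, and define

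$$V(\xi)=1+\sum_{k<0}\psi_{0k}^2\in[1,\infty].$$

By stationarity, $v_m$ has the same law as $1+\sum_{-m<k<0}\psi_{0k}^2$, which increases to $V$. Thus (a), with limit $v$, is equivalent to $V=v$ almost surely.

*(a) ⇔ (b).* For $x\neq0$,

$$Ee^{ixy_m}=Ee^{-x^2v_m/2}\to Ee^{-x^2V/2}.$$

So (a) implies (b). Under (b), there is a finite $v$ with $Ee^{-xV}=e^{-xv}$ for all $x>0$. Taking $x=1,2$ shows that $e^{-V}$ has variance zero, and so $V=v$.

*(c) ⇒ (d).* This follows from Propositions 3.1 and 3.2(a), with $v=1+\gamma$.

*(d) ⇒ (a).* The ergodic theorem gives $t_m=O(m)$ almost surely. By bounded convergence,

$$m^{-1}\sum_{j\le m}E\min(1,|v_j-v|)\to0 .$$

The summands converge to $E\min(1,|V-v|)$, which must therefore vanish.

*(a) ⇒ (c).* Assume that $V=v$ almost surely, and put $\gamma_0=v-1$.

For $t>0$, let $b_\xi(t)$ be the sequence $(\psi_{1k})_{k\le0}$ obtained when the next visit is at $t_1=t$. Since $\Psi=H+G\Psi$, its $k$th coordinate is

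$$h(t-t_k)+\sum_{k<i\le0}g(t-t_i)\psi_{ik}.$$

Let $\xi s=(s,\tau_{-1},\tau_{-2},\ldots)$ be the history obtained by adding a visit at $s>0$ and moving the origin there. The coordinate formula gives

$$b_{\xi s}(u)=\big(h(u),\ b_\xi(s+u)+g(u)b_\xi(s)\big), \tag{B.1}$$

where the first coordinate belongs to the new innovation.

Below, "a.e." refers to the law of $\xi$ together with Lebesgue measure in the time variables. The history $\xi\tau_0$ has the same law as $\xi$. By (ii), any null set of histories is therefore avoided by $\xi s$ for a.e. $(\xi,s)$. By Fubini's theorem, we may replace $\xi$ by $\xi s$ in any a.e. statement, and we may do so repeatedly.

In particular, $V(\xi s)=1+\|b_\xi(s)\|^2$ shows that $\|b_\xi(s)\|^2=\gamma_0$ a.e. So the inner product $B_\xi(s,t)=\langle b_\xi(s),b_\xi(t)\rangle$ is defined a.e., with $|B_\xi|\le\gamma_0$. Taking inner products in (B.1) gives, a.e.,

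$$\begin{aligned}
B_{\xi s}(u,u')-B_\xi(s+u,s+u')={}&g(u)B_\xi(s,s+u')+g(u')B_\xi(s,s+u)\\
&+\gamma_0g(u)g(u')+h(u)h(u').
\end{aligned} \tag{B.2}$$

Taking squared norms gives, a.e.,

$$2g(u)B_\xi(s,s+u)+\gamma_0g(u)^2+h(u)^2=0. \tag{B.3}$$

*Step 1: $g(0)\ne0$.* By (B.3) and continuity, $h^2\le2\gamma_0|g|$ everywhere. In particular $\gamma_0>0$.

For gaps $s_1,\ldots,s_{m-1}$ we have $v_m\le V(\xi s_1\cdots s_{m-1})=v$ a.e. By continuity, $v_m\le v$ for all nonnegative gaps.

If $g(0)=0$, then $h(0)=0$. A schedule of $m-1$ tied visits followed by one at lag $u$ then has $v_m=1+(m-1)h(u)^2$. This is unbounded in $m$ when $h(u)\ne0$, a contradiction.

*Step 2: proportionality near zero.* Choose $\delta>0$ such that $g$ has no zero in $[0,\delta]$, and put $\alpha(u)=h(u)/g(u)$ there. By (B.3),

$$B_\xi(s,s+u)=-\tfrac12\{\gamma_0+\alpha(u)^2\}g(u)\quad\text{a.e. for }0<u<\delta. \tag{B.4}$$

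The right side depends on neither $\xi$ nor $s$. For $0<u<u'<\delta$, the left side of (B.2) therefore vanishes a.e. Substituting (B.4) into its right side gives

$$-\tfrac12g(u)g(u')\{\alpha(u)-\alpha(u')\}^2=0 .$$

By continuity, $\alpha(u)$ equals a constant $\alpha$ on $[0,\delta]$.

*Step 3: extension to all lags.* Define

$$c=\gamma_0+\alpha^2,\qquad f=h-\alpha g,\qquad\Delta_\xi(s,t)=B_\xi(s,t)+\tfrac c2g(|t-s|).$$

Write $Z(u)=\Delta_\xi(s,s+u)+\alpha f(u)$, suppressing $\xi$ and $s$. Equations (B.2) and (B.3) become

$$\Delta_{\xi s}(u,u')-\Delta_\xi(s+u,s+u')=g(u)Z(u')+g(u')Z(u)+f(u)f(u'), \tag{B.5}$$

$$2g(u)Z(u)+f(u)^2=0. \tag{B.6}$$

Suppose, for some $L\ge\delta$, that $f=0$ on $[0,L)$ and that $\Delta_\xi(s,t)=0$ a.e. for $0<t-s<L$. Step 2 gives this for $L=\delta$. Take

$$L\le u'<L+\delta,\qquad u'-L<u<\delta .$$

Then $0<u'-u<L$, so the left side of (B.5) vanishes a.e. Moreover $Z(u)=f(u)=0$ a.e. and $g(u)\ne0$. Each $u'$ has an interval of admissible $u$, so $Z(u')=0$ a.e.

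Equation (B.6) at $u'$ now gives $f(u')=0$, and then $\Delta_\xi(s,s+u')=0$ a.e. Since $f$ is continuous, the supposition holds for $L+\delta$. By induction,

$$h=\alpha g,\qquad B_\xi(s,t)=-\tfrac c2g(|t-s|)\quad\text{a.e. for }s\ne t. \tag{B.7}$$

Here $\alpha\ne0$, because $h\not\equiv0$.

*Step 4: positive definiteness.* For $s_1,\ldots,s_n>0$, consider the matrix with diagonal entries $\gamma_0$ and off-diagonal entries $-\frac c2g(|s_i-s_j|)$. By (B.7), it is a Gram matrix for a.e. choice of the points. By continuity it is nonnegative definite for every choice, including repeated points.

Repeat each $s_i$ exactly $N$ times, and give each copy the weight $x_i/N$. Letting $N\to\infty$ in the quadratic form yields

$$-\sum_{i,j}x_ix_j\,g(|s_i-s_j|)\ge0 .$$

Bochner's theorem and Step 1 give $g=-\kappa\rho$, where $\kappa=-g(0)>0$ and $\rho$ is the Fourier transform of a symmetric probability measure $F$.

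The matrix for two equal points gives $c\kappa/2\le\gamma_0$, that is,

$$\alpha^2\kappa\le(2-\kappa)\gamma_0 .$$

Hence $\kappa<2$. So (3.1) holds with $\beta=-\alpha\kappa$, and the last inequality reads $\gamma\le\gamma_0$.

*Step 5: singularity.* Proposition 3.1 gives $v_m=1+\gamma-\gamma d_m$ with $0\le d_m\le1$. Since $v_m\to1+\gamma_0\ge1+\gamma$ in probability, we obtain $\gamma_0=\gamma$ and $Ed_m\to0$.

Choose $\delta'>0$ with $P(\tau_1<\delta')\le1/4$. For $m\ge2$, Markov's inequality shows that, with probability at least $1/2$, at least $m/4$ of the first $m-1$ gaps have length $\delta'$ or more. If $F$ were not singular, Proposition 3.2(b) would give $m^{-1}\sum_{j\le m}Ed_j\ge c_0/2$ for all $m\ge2$. This contradicts $Ed_m\to0$. ∎

## Appendix C. *Proof of the Corollary and Theorems 2–4*

*Proof of the Corollary:* By Theorem 1, (3.1) holds and $d_m\to0$ in probability. Also $|M_{m+i,m}|\le(d_md_{m+i})^{1/2}$. Direct inversion of $T$ gives

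$$W_{m+1,m}=g(\tau_m),\qquad W_{m+2,m}=g(\tau_m+\tau_{m+1})+g(\tau_m)g(\tau_{m+1}).$$

Thus (3.2) implies (4.1), and also

$$\Sigma_{m+2,m}-\chi\{\rho(\tau_m+\tau_{m+1})-\kappa\rho(\tau_m)\rho(\tau_{m+1})\}\to0$$

in probability. A stationary sequence that tends to zero in probability is zero almost surely. If $C$ exists, condition (ii) therefore gives, almost everywhere,

$$C(u)=\chi\rho(u),\qquad C(u+u')=\chi\{\rho(u+u')-\kappa\rho(u)\rho(u')\}.$$

Hence $\chi\rho(u)\rho(u')=0$ a.e., and $\chi=0$ because $\rho$ is continuous with $\rho(0)=1$. Equation (3.2) then gives $\Sigma_{m+i,m}\to0$. When $\ell=0$, however, $\chi=-\kappa/(2-\kappa)\ne0$. ∎

*Proof of Theorem 2:* In Appendix B, the implications (a) ⇔ (b) and (c) ⇒ (d) ⇒ (a) did not use (ii). It remains to prove necessity.

Replace Lebesgue measure by counting measure on the positive integers. Condition (ii′) justifies (B.2) and (B.3) as before, and (B.3) gives $\gamma_0>0$. Set $\alpha=h(1)/g(1)$ and use the notation of Step 3. Then $f(1)=0$, and (B.6) shows that $\Delta$ vanishes at lag one. If $f$ and $\Delta$ vanish at lags $1,\ldots,L$, then (B.5) with $u=1$ and $u'=L+1$ gives $Z(L+1)=0$. By (B.6), $f$ and $\Delta$ vanish at lag $L+1$. This proves (B.7) on the grid, with $\alpha\ne0$.

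The Gram matrix $B_\xi$ is therefore Toeplitz, with diagonal $\gamma_0$. Herglotz's theorem gives $B_\xi(s,t)=\gamma_0\rho(t-s)$ for a symmetric probability measure $F$ on $[-\pi,\pi]$. Then (3.1) holds at the positive integers with

$$\kappa=2\gamma_0/c\in(0,2),\qquad\beta=-\alpha\kappa,\qquad\gamma=\gamma_0. \tag{C.1}$$

Step 5 shows that $F$ is singular. ∎

*Proof of Theorem 3:* The baseline process adds the independent vector $W(z(t_1),\ldots,z(t_m))'$ to $y$. Under the stated conditions this adds $\gamma M$ to (3.2), so every variance equals $1+\gamma$.

Conversely, let the common variance be $1+\gamma_0$. Take histories to be finite sequences of gaps, the first measured from time zero. Let $b_\xi(t)$ be the random variable $y-\varepsilon$ at a next visit after the gap $t$, so that $b_\emptyset=z$. With covariance as the inner product, (B.1)–(B.3) hold for all histories and all positive times.

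Removing $z$ cannot increase a variance, so the bound $v_m\le1+\gamma_0$ used in Step 1 still holds. Steps 1–3 now apply with no exceptional sets. They give $h=\alpha g$ with $\alpha\ne0$, and

$$\operatorname{cov}\{z(s),z(t)\}=-\tfrac c2g(|t-s|)\qquad(s\ne t).$$

Continuity of the covariance gives $\gamma_0=-cg(0)/2>0$. Thus $\rho(u)=g(|u|)/g(0)$ is a continuous correlation function, and $z$ has covariance $\gamma_0\rho$. Bochner's theorem gives (3.1) with the constants (C.1). ∎

*Proof of Theorem 4:* Fix $1<r<|1+g(0)|$, and put

$$\eta(\delta)=2\sum_{i\ge1}r^{1-i}\sup_{0\le u\le i\delta}\{|g(u)-g(0)|+|h(u)-h(0)|\}.$$

Polynomial growth and dominated convergence give $\eta(\delta)\to0$ as $\delta\to0$. Choose $\delta$ such that

$$\eta=\eta(\delta)\le\min\{|1+g(0)|-r,\ |h(0)|/2\}.$$

Let $m\ge2$, and suppose that the first $m-1$ gaps are at most $\delta$. For $0\le j<m$, put $w_j=W_{m,m-j}$, $s_j=t_m-t_{m-j}$ and $S_j=w_0+\cdots+w_j$. Then $S_0=1$. For $n\ge1$, the identities $W=I+WG$ and $\Psi=WH$ give

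$$w_n=\sum_{j<n}g(s_n-s_j)w_j,\qquad\psi_{m,m-n}=\sum_{j<n}h(s_n-s_j)w_j .$$

Assume inductively that $|S_j|\ge r|S_{j-1}|$ for $1\le j<n$. Then $|w_{n-i}|\le2r^{1-i}|S_{n-1}|$ for $1\le i\le n$. Since $s_n-s_{n-i}\le i\delta$,

$$|S_n-\{1+g(0)\}S_{n-1}|\le\eta|S_{n-1}|,\qquad|\psi_{m,m-n}-h(0)S_{n-1}|\le\eta|S_{n-1}| .$$

The first inequality continues the induction. The second, with $n=m-1$, gives $|\psi_{m1}|\ge\frac12|h(0)|r^{m-2}$.

The condition on the gaps has probability $\pi_\delta^{m-1}$, where $\pi_\delta=P(\tau_1\le\delta)>0$. Therefore, for a constant $C_p>0$,

$$E|y_m|^p=E|\varepsilon_1|^p\,Ev_m^{p/2}\ge C_p(\pi_\delta r^p)^m .$$

Finally, $\pi_\delta r^p>1$ for all sufficiently large $p$. ∎
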